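\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On Student-t asymptotic minimizers in entropic uncertainty
principles: a short proof with explicit bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zozor and Vignat on the asymptotic
saturation of the Shannon and R\'enyi uncertainty relations by Student-t
vectors. The wave packet is written as an average of Gaussians and compared with
a single Gaussian in the logarithm of the radius. No Bessel function, table of
integrals or Stirling expansion is needed. Let $n$ be the dimension, $m>0$ the
number of degrees of freedom and $p/2>1/2$ the entropy index, and assume the
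existence condition $\beta=(n+m)/2-n/p>0$. We obtain explicit bounds in every
dimension, and we show that for fixed $p$ the entropy sum exceeds its Gaussian
value by $\log(1+n/\beta)+\log(1+1/\beta)+O(1)$. The sum of the entropy rates
therefore tends to the optimal bound if and only if $\log(1+1/\beta)=o(n)$. This
condition is automatic for fixed $m$, and for arbitrary $m=m(n)$ when $p>2$. It
is absent from the original statement, but cannot be dropped when $p\le2$ and
$m$ varies with $n$.

\medskip\noindent
\emph{Key words:} entropic uncertainty relation, R\'enyi entropy, Student-t
distribution, Gaussian scale mixture, log-concavity.
\end{abstract}

\section{Introduction}

A wave packet $\Psi_n\in L^2(\Rset^n)$ of unit norm and its Fourier transform
$\widehat\Psi_n(u)=(2\pi)^{-n/2}\int\Psi_n(x)e^{-iu\cdot x}\dd x$ define two
conjugated random vectors $X_n$ and $\widetilde X_n$, with densities
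$|\Psi_n|^2$ and $|\widehat\Psi_n|^2$. These vectors cannot both be
concentrated. Heisenberg's inequality expresses this through variances, and so
gives no information about packets with very heavy tails. The inequality of
Beckner \cite{Bec75} and of Bialynicki-Birula and Mycielski \cite{BiaMyc75} uses
the Shannon entropy $H$ instead:
\begin{equation}\label{eq:shannon}
\frac{H(X_n)+H(\widetilde X_n)}{n}\ge 1+\log\pi .
\end{equation}
It has a counterpart for R\'enyi entropies \cite{Bia06,ZozVig07}, and Gaussian
packets give equality in both.

Abe and Rajagopal \cite{AbeRaj01} observed, with the help of numerical
integration, that Cauchy vectors approach equality in \eqref{eq:shannon} as $n$
grows. Zozor and Vignat \cite[Theorem~5]{ZozVig07} gave an analytic treatment
covering Student-t vectors with any positive number $m$ of degrees of freedom
and all admissible R\'enyi indices. Their proof expresses $\widehat\Psi_n$
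through a Bessel function $K_\nu$ by means of a Hankel transform. An integral of
a power of $K_\nu$ is then bounded by convexity in terms of tabulated integrals
of $K_\nu$ and $K_\nu^2$. Finally, the resulting ten log-gamma terms are
expanded, with a further expansion in the Shannon case. The same Bessel formulas
reappear in \cite{ZozPor08} for non-conjugated indices. Saturation in large
dimension was later found for hydrogenic and harmonic states
\cite{PueTem17,PueTor17}, through asymptotics of integrals of orthogonal
polynomials; the hydrogenic ground state corresponds to $m=n+2$. We know of no
other proof for general $m$.

The proof given here evaluates neither entropy. In the variable $y=\log|x|$, the
Student-t packet and its Fourier transform are averages of translates of
Gaussian profiles, with the same averaging law up to a reflection. Averaging
preserves the $L^1$ norm, it changes the $L^2$ norm by an elementary factor, and
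these two norms determine the entropies up to a bounded error. The optimal
constant thus enters as the value for a Gaussian, and does not have to be
recovered from an expansion.

The ingredients are known. The Student-t density is a classical Gaussian scale
mixture, a fact used in \cite{ZozVig07} to discuss convergence in distribution;
we apply such a representation to its square root. Treating radial functions by
convolution in the logarithm of the radius is a standard device, used for
instance by Beckner for Pitt's inequality \cite{Bec08}. The idea of comparing
with the exponents $1$ and $2$ is the convexity step of \cite{ZozVig07}, which
we keep. Its converse for log-concave functions is a special case of the entropy
comparison of Fradelizi, Madiman and Wang \cite{FraMad16}, which extends work of
Bobkov and Madiman \cite{BobMad11}; see also \cite[Corollary~6.2]{MelTko20}. We
prove both comparisons below. Beyond elementary analysis, the proof relies on
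one classical fact: \emph{the convolution of two integrable log-concave
functions on $\Rset$ is log-concave} \cite{Pre73}. It does not use the
uncertainty relation itself.

The plan is the following.
\begin{itemize}
\item Section~\ref{sec:renyi} writes the deficit in the R\'enyi uncertainty
relation in terms of norms.
\item Section~\ref{sec:main} proves two one-dimensional lemmas and then the
asymptotic equality, with explicit bounds (Theorem~\ref{th:main}). A complement
(Theorem~\ref{th:sharp}) shows that the one restriction we impose, which
concerns sequences $m(n)$ exponentially close to the existence threshold, is
necessary.
\item Section~\ref{sec:conclusion} contains some closing remarks.
\end{itemize}

\section{The R\'enyi uncertainty relation and its deficit}\label{sec:renyi}

For a density $f$, or a vector with this density, let
$H_\lambda=\frac1{1-\lambda}\log\int f^\lambda$ for $\lambda\ne1$, and
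$H_1=H=-\int f\log f$. Throughout, $1<p<\infty$ and $1/p+1/q=1$. Set
\[
U_p(X_n)=\frac{H_{p/2}(X_n)+H_{q/2}(\widetilde X_n)}{n},
\qquad
B_p=\log(2\pi)+\frac{\log p}{p-2}+\frac{\log q}{q-2},
\]
with $B_2=1+\log\pi$ by continuity. The R\'enyi uncertainty relation
\cite{Bia06,ZozVig07} reads $U_p(X_n)\ge B_p$ whenever the entropies are finite.
We study the deficit
\[
\Delta_p=n\,\bigl(U_p(X_n)-B_p\bigr),
\]
so that asymptotic equality means $\Delta_p=o(n)$.

For $s\ne2$ put $\kappa_s=2s/(2-s)$. The entropy $H_{s/2}$ of a density
$|\Phi|^2$ is $\kappa_s\log\|\Phi\|_s$, and for $p\ne2$
\begin{equation}\label{eq:kappa}
\kappa_p=-\kappa_q=\frac{2}{1/p-1/q}.
\end{equation}
The Gaussian $g(x)=e^{-|x|^2/2}$ has $\|g\|_s=(2\pi/s)^{n/(2s)}$, which gives
$nB_p=\kappa_p\log\|g\|_p+\kappa_q\log\|g\|_q$. Hence, for $p\ne2$,
\begin{equation}\label{eq:deficit}
\Delta_p=\kappa_p\log\frac{\|\Psi_n\|_p}{\|g\|_p}
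+\kappa_q\log\frac{\|\widehat\Psi_n\|_q}{\|g\|_q}.
\end{equation}

\section{Asymptotic equality for Student-t vectors}\label{sec:main}

\subsection{Radial functions in the logarithmic variable}

Call \emph{$s$-profile} of a radial function $\Phi(x)=\phi(|x|)$ the function
$y\mapsto e^{ny/s}\phi(e^y)$ on $\Rset$. By polar coordinates, $\|\Phi\|_s$ is
the $L^s(\Rset)$ norm of the $s$-profile times a factor depending only on $n$
and $s$. This factor cancels in \eqref{eq:deficit}, so we may work on the line.
There, two norms control all the others.

\begin{lemma}\label{lem:norms}
Let $F:\Rset\to(0,\infty)$ be bounded and integrable, and let $s>1$, $s\ne2$.
Then
\[
\kappa_s\log\|F\|_s=2\log\|F\|_1+(\kappa_s-2)\log\|F\|_2-R
\]
with $R\ge0$. If $F$ is log-concave, then also $R\le\log4$.
\end{lemma}

\begin{proof}
For the density $\rho=F^2/\|F\|_2^2$ we have $R=H_{1/2}(\rho)-H_{s/2}(\rho)$.
Now $e^{-H_\lambda(\rho)}$ is the power mean of order $\lambda-1$ of $\rho$ with
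respect to the measure $\rho(y)\dd y$. It is therefore nondecreasing in
$\lambda$ and at most $\|\rho\|_\infty$, so that
\[
0\le R\le H_{1/2}(\rho)+\log\|\rho\|_\infty
=2\log\frac{\|F\|_1\|F\|_\infty}{\|F\|_2^2}.
\]
If $F$ is log-concave, then $F(y)F(z)\le F(\frac{y+z}2)^2$. Integrating in $y$
and taking the supremum over $z$ gives $\|F\|_1\|F\|_\infty\le2\|F\|_2^2$.
\end{proof}

For $a>0$ define
\[
k_a(y)=\exp\bigl(ay-\tfrac12e^{2y}\bigr),
\qquad
I(a)=\int_\Rset\cosh^{-a}(y)\dd y .
\]
The function $k_a$ is bounded, integrable and log-concave, and the $s$-profile
of $g$ is $k_{n/s}$. Translating $y$ by $\frac12\log t$ shows that
\begin{equation}\label{eq:shift}
\int_\Rset\exp\bigl(ay-\tfrac t2e^{2y}\bigr)\dd y=t^{-a/2}\,\|k_a\|_1
\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:cosh}
For $v,w\in\Rset$ and $0<a\le b$,
\begin{gather}
\int_\Rset k_a(y+v)\,k_a(y+w)\dd y=\|k_a\|_2^2\,\cosh^{-a}(v-w),
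\label{eq:overlap}\\
0\le\log I(a)-\log I(b)\le\log(b/a).\label{eq:I}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, the integral in \eqref{eq:overlap} equals
$e^{a(v+w)}(e^{2v}+e^{2w})^{-a}\|k_{2a}\|_1$. This is a constant times
$\cosh^{-a}(v-w)$, and taking $v=w$ identifies the constant. Next, $\log\cosh$
is nonnegative, convex and zero at the origin, so
$\cosh^{-a}(by/a)\le\cosh^{-b}(y)\le\cosh^{-a}(y)$. Integration gives
\eqref{eq:I}.
\end{proof}

\subsection{The Student-t case with arbitrary degrees of freedom}

The Student-t vector $X_n$ with $m>0$ degrees of freedom corresponds to the
normalized positive packet
\[
\Psi_n(x)\propto(1+|x|^2)^{-(n+m)/4}.
\]
This function belongs to $L^p(\Rset^n)$ exactly when
\begin{equation}\label{eq:beta}
\beta:=\frac{n+m}{2}-\frac np>0,
\end{equation}
which is the existence condition $p>2n/(n+m)$ of \cite{ZozVig07}.

\begin{theorem}\label{th:main}
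Let $n\ge1$, $m>0$ and $p>1$ satisfy \eqref{eq:beta}. Then both entropies in
$U_p(X_n)$ are finite, and
\begin{equation}\label{eq:main}
-\log16-\max(p,q)\;\le\;n\,\bigl(U_p(X_n)-B_p\bigr)\;\le\;
\log16+2\log\Bigl(1+\frac n\beta\Bigr).
\end{equation}
In particular, let $p$ be fixed and let $m$, constant or depending on $n$,
satisfy \eqref{eq:beta} for all large $n$. Then
\[
U_p(X_n)=B_p+o(1)\qquad(n\to\infty)
\]
provided that $\log(1+1/\beta)=o(n)$. This proviso always holds if $m$ is
constant or if $p>2$.
\end{theorem}

\begin{proof}
Assume $p\ne2$ until the last step.

\emph{Step 1: the packet as an average of Gaussians.}
Let $Y$ be a real random variable with density $k_\beta/\|k_\beta\|_1$. By
\eqref{eq:shift} with $a=\beta+n/p=(n+m)/2$ and $t=1+|x|^2$, there is a constant
$c>0$ for which the first of the following formulas holds:
\begin{equation}\label{eq:mixture}
\Psi_n(x)=c\,E\bigl[e^{nY/p}g(e^Yx)\bigr],
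\qquad
\widehat\Psi_n(u)=c\,E\bigl[e^{-nY/q}g(e^{-Y}u)\bigr].
\end{equation}
The second follows because the Fourier transform of $g(e^Yx)$ is
$e^{-nY}g(e^{-Y}u)$. The transform may be taken inside the expectation, since
the first average converges absolutely in $L^2(\Rset^n)$: indeed
$E[e^{nY/p-nY/2}]=\|k_{m/2}\|_1/\|k_\beta\|_1<\infty$.

Thus the $p$-profile of $\Psi_n$ is $cF_p$ and the $q$-profile of
$\widehat\Psi_n$ is $cF_q$, where
\[
F_p(y)=E\bigl[k_{n/p}(y+Y)\bigr],\qquad F_q(y)=E\bigl[k_{n/q}(y-Y)\bigr].
\]
Both functions are bounded and integrable, so the entropies are finite. Both are
log-concave, being convolutions of log-concave functions. Since
$\kappa_p+\kappa_q=0$, the constant $c$ drops out of \eqref{eq:deficit}, leaving
\begin{equation}\label{eq:profiles}
\Delta_p=\sum_{s\in\{p,q\}}\kappa_s\log\frac{\|F_s\|_s}{\|k_{n/s}\|_s}.
\end{equation}

\emph{Step 2: the $L^1$ and $L^2$ norms.}
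Let $Y'$ be an independent copy of $Y$. By \eqref{eq:overlap} with $a=\beta$,
the density of $Y-Y'$ is $\cosh^{-\beta}/I(\beta)$. Tonelli's theorem and
\eqref{eq:overlap} with $a=n/s$ then give, for $s\in\{p,q\}$,
\[
\frac{\|F_s\|_1}{\|k_{n/s}\|_1}=1,
\qquad
M_s:=\frac{\|F_s\|_2^2}{\|k_{n/s}\|_2^2}
=E\bigl[\cosh^{-n/s}(Y-Y')\bigr]=\frac{I(\beta+n/s)}{I(\beta)}.
\]

\emph{Step 3: the comparison.}
Apply Lemma~\ref{lem:norms} to $F_s$ and to $k_{n/s}$, and subtract. The term of
index $s$ in \eqref{eq:profiles} is then seen to differ from
$(\kappa_s/2-1)\log M_s$ by at most $\log4$. Therefore
\begin{equation}\label{eq:key}
\Delta_p=L+\frac{\kappa_p}{2}\log\frac{M_p}{M_q}+\varepsilon,
\qquad L:=-\log M_p-\log M_q,\qquad|\varepsilon|\le\log16 .
\end{equation}
Let $a<b$ be the two numbers $\beta+n/p$ and $\beta+n/q$. By \eqref{eq:kappa}
and \eqref{eq:I},
\[
0\le-\frac{\kappa_p}{2}\log\frac{M_p}{M_q}
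=n\,\frac{\log I(a)-\log I(b)}{b-a}
\le n\,\frac{\log(b/a)}{b-a}\le\frac na\le\max(p,q).
\]
Consequently
\begin{equation}\label{eq:twosided}
-\log16-\max(p,q)\le\Delta_p-L\le\log16 .
\end{equation}
Since \eqref{eq:I} also gives $0\le L\le2\log(1+n/\beta)$, this proves
\eqref{eq:main}.

\emph{Step 4: the Shannon case and the limit.}
Fix $n$ and $m$. Condition \eqref{eq:beta} holds for all $p$ near $2$, so by
Step~1 the integrals $\int|\Psi_n|^{2\lambda}$ and
$\int|\widehat\Psi_n|^{2\lambda}$ are finite for all $\lambda$ near $1$. They
can thus be differentiated under the integral sign at $\lambda=1$. This shows
that the Shannon entropies are finite and that $\Delta_p\to\Delta_2$ as $p\to2$.
As $I$ is continuous, \eqref{eq:twosided} and \eqref{eq:main} extend to $p=2$.

The limit as $n\to\infty$ follows from
$\log(1+n/\beta)\le\log n+\log(1+1/\beta)$. If $p>2$, then $\beta>n(1/2-1/p)$
whatever $m$ is. If $m$ is constant, then \eqref{eq:beta} for large $n$ forces
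$p\ge2$, and so $\beta\ge m/2$. In both cases $1/\beta$ is bounded.
\end{proof}

In \cite{ZozVig07} the limit is asserted with no restriction on the way $m$
depends on $n$. The next result shows that Theorem~\ref{th:main} covers every
sequence $m(n)$ for which that assertion is true.

\begin{theorem}\label{th:sharp}
Fix $p>1$. Uniformly in $n\ge1$ and $m>0$ subject to \eqref{eq:beta},
\begin{equation}\label{eq:sharp}
n\,\bigl(U_p(X_n)-B_p\bigr)
=\log\Bigl(1+\frac n\beta\Bigr)+\log\Bigl(1+\frac1\beta\Bigr)+O(1).
\end{equation}
Hence, along a sequence $m(n)$ satisfying \eqref{eq:beta}, $U_p(X_n)\to B_p$ if
and only if $\log(1+1/\beta)=o(n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:twosided} it suffices to estimate $L$. The ratio of $\log\cosh y$
to $\min(|y|,y^2)$ lies between two positive constants. Comparison with the
integrals of $e^{-Ca|y|}$ and $e^{-Cay^2}$ shows that the same is true of the
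ratio of $I(a)$ to $a^{-1}+a^{-1/2}$. Thus, uniformly in $a>0$,
\[
2\log I(a)=\log\frac{1+a}{a^2}+O(1).
\]
For $s\in\{p,q\}$ we have $1/s\le(\beta+n)/s\le\beta+n/s\le\beta+n$, and so
$2\log I(\beta+n/s)=-\log(\beta+n)+O(1)$. It follows that
\[
L=2\log I(\beta)-\log I(\beta+n/p)-\log I(\beta+n/q)
=\log\frac{(1+\beta)(n+\beta)}{\beta^2}+O(1),
\]
which is \eqref{eq:sharp}. The equivalence holds because the two logarithms in
\eqref{eq:sharp} are nonnegative and differ by at most $\log n$.
\end{proof}

For example, $p=2$ and $m=e^{-n}$ give $U_2(X_n)\to3+\log\pi$, which is strictly
above the bound in \eqref{eq:shannon}.

\subsubsection{The case $m=n+2$}

Here $\beta=1+n/q$, so every $p>1$ is admissible in every dimension, and
\eqref{eq:main} gives
\[
U_p(X_n)\le B_p+\frac{\log16+2\log(1+q)}{n}.
\]
For comparison, the closed formula of \cite[Theorem~6]{ZozVig07} yields
$n(U_2(X_n)-B_2)\to\log2-\frac12$, so the order $1/n$ is the correct one for
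$p=2$.

\subsubsection{The case $m=1$: Cauchy vectors}

For $p=2$ we have $\beta=1/2$, and Theorem~\ref{th:sharp} gives the speed of the
convergence observed in \cite{AbeRaj01}:
\[
\frac{H(X_n)+H(\widetilde X_n)}{n}
=1+\log\pi+\frac{\log n}{n}+O\Bigl(\frac1n\Bigr).
\]
For fixed $p>2$ the logarithm disappears, and $U_p(X_n)=B_p+O(1/n)$. Both
estimates hold equally for any other fixed $m>0$.

\subsection{Discussion}

The argument also explains the observation of \cite{ZozVig07} that an asymptotic
minimizer need not become Gaussian. Let $p\ne2$, and define a normalized packet
by \eqref{eq:mixture} with an arbitrary real random variable $Y$ such that
$E[e^{nY/p-nY/2}]<\infty$. The decomposition \eqref{eq:key} still holds, with
$M_s=E[\cosh^{-n/s}(Y-Y')]$. The upper bound $\varepsilon\le\log16$ survives,
because it uses the log-concavity of $k_{n/s}$ only. The middle term is still
nonpositive, because $E[\cosh^{-a}(Y-Y')]$ is nonincreasing in $a$. Since
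$\log\cosh y\le y^2/2$, we have $M_s\ge e^{-1/2}P(|Y-Y'|\le n^{-1/2})$, and so
\[
\Delta_p\le1+\log16-2\log P\bigl(|Y-Y'|\le n^{-1/2}\bigr).
\]
For asymptotic equality it is thus enough that this probability be $e^{-o(n)}$.
The scale $e^Y$ does not have to concentrate.

\section{Concluding remarks}\label{sec:conclusion}

The Student-t theorem of \cite{ZozVig07} follows from the mixture formula
\eqref{eq:mixture}, the overlap formula \eqref{eq:overlap} and a comparison of
norms on the line. The error in that comparison does not depend on the entropy
index, which is why the Shannon case requires no separate computation. Under the
existence condition \eqref{eq:beta}, the same argument determines the deficit up
to a constant depending only on $p$.

The method uses the positivity of the mixing law. It does not apply to the
compactly supported Student-r packets, whose asymptotic behavior was examined
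numerically in \cite{ZozVig07}, and we make no claim about them.

\end{document}
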